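# Two Strings with a Dynamic Interior Mass: Optimal Decay of the Mechanical Energy under Bounded Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two homogeneous strings are joined by a point mass, with one outer end clamped and the other damped. Higher-order feedback at the mass is known to make a modified energy decay exponentially. We show that, under this feedback, the kinetic energy of the mass can exceed the initial energy by an arbitrarily large factor. We then determine how fast the mechanical energy can decay when this factor is limited to a fixed $K\ge1$. The criterion is the worst-case energy at time $T$ for data having one derivative more than finite energy requires. Its optimum over all such forces at the mass, including nonlinear and open-loop ones, is asymptotic to an explicit multiple of $T^{-4}$. For linear laws, the sharp constant is larger by a universal factor of about $1.39$. For purely dissipative forces, the optimal order is $T^{-2}$. An explicit local feedback with time-varying gains gives the rate $t^{-4}$ for all times, with arbitrarily small overshoot.

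**Index Terms.** Strings with a point mass, hybrid PDE–ODE systems, limits of performance, time-varying feedback, sharp decay rates.

## I. Introduction

An actuator mounted on a cable usually acts through a clamp, a trolley, or some other body with inertia. To remove a wave from the cable, it must move this body. A fast controller may therefore give the body far more energy than the wave contained. This paper computes the resulting limit on the speed of stabilization.

We use the model of Brown and Özer [1]. Let $0=l_0<l_1<l_2$, and let $\rho_i,\alpha_i,m,d_1$ be positive constants. The real displacements $w^1,w^2$ satisfy

$$
\begin{cases}
\rho_iw^i_{tt}=\alpha_iw^i_{xx},\qquad x\in(l_{i-1},l_i),\quad i=1,2,\\
w^1(0,t)=0,\qquad w^1(l_1,t)=w^2(l_1,t)=z(t),\\
mv'(t)+F(t)=g(t),\\
\alpha_2w^2_x(l_2,t)=-d_1w^2_t(l_2,t).
\end{cases}\tag{1}
$$

Here $v=z'$ is the velocity of the mass, $F=(\alpha_1w^1_x-\alpha_2w^2_x)(l_1,\cdot)$, and $g$ is the control force. The mechanical energy is

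$$
E=E_s+\frac m2v^2,\qquad E_s=E_1+E_2,\qquad
E_i=\frac12\int_{l_{i-1}}^{l_i}\big[\rho_i(w^i_t)^2+\alpha_i(w^i_x)^2\big]dx .
$$

The feedback of [1] is

$$g=-b_0F'-b_1v,\qquad b_0>0,\quad b_1\ge0.\tag{2}$$

The quantity that decays exponentially there is $E_s+\eta^2/(2m+2b_0b_1)$, where $\eta=b_0F+mv$. It differs from $E$ in the term belonging to the mass.

### A. Literature on the Model and on Limits of Stabilization

A point mass is almost a perfect reflector at high frequencies. For this reason, the boundary damper alone does not stabilize (1) uniformly, as shown by Hansen and Zuazua [2]. Littman and Taylor [3] obtained the energy decay rate $t^{-1}$ for smooth data. The general obstruction to uniform stabilization by compact feedback is classical [4].

Morgül, Rao, and Conrad [5] overcame the corresponding difficulty for a tip mass by using higher-order feedback and a modified energy. The paper [1] carries their design to an interior mass. For laws that keep $E(t)$ below a fixed multiple of $E(0)$, we know of no published rate faster than $t^{-1}$ for the data considered below.

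Limits of performance are known in several neighboring settings. Fano [6] bounded the absorption achievable by passive matching networks. Tophøj and Grathwol [7] bounded the damping supplied by a mass damper with limited travel.

Closest to our method are the works on strings with bounded boundary inputs. Gugat and Leugering [8] found controls of least $L^\infty$ norm. Chitour, Marx, and Mazanti [9] showed that saturated boundary damping can act arbitrarily slowly on unbounded waves. The idea that a bounded input lowers a traveling wave by a bounded amount per round trip comes from this literature. In our problem, the bound on the input is itself set by the energy of the wave.

### B. Motivation and Main Results

We ask: *how fast can the mechanical energy be made to decay, if the mass may never carry more than a fixed multiple of the initial energy?* The constraint is

$$\frac m2v(t)^2\le KE(0),\qquad 0\le t\le T,\tag{3}$$

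with $K\ge1$ fixed. It holds for every controller with $E(t)\le KE(0)$. In particular, it holds for every passive device that starts with no stored energy.

Let $\mathcal D$ be the space of compatible piecewise $H^2\times H^1$ data, and let $Q$ be its squared norm, both defined in Section II. Set

$$
\mathcal E_K(T)=\sup_{0\ne U_0\in\mathcal D}\ \inf\Big\{\frac{E(T)}{Q(U_0)}:\ g\in L^1(0,T),\ \text{(3) holds}\Big\}.
$$

The force may depend on $U_0$ and $T$ in any way. We also consider two restricted problems:

- $\mathcal E_K^{\rm lin}(T)$ is the infimum of $\sup_{U_0}E(T)/Q(U_0)$ over linear maps $U_0\mapsto g$ that satisfy (3) for all $U_0\in\mathcal D$.
- $\mathcal E^{\rm dis}(T)$ is defined like $\mathcal E_K(T)$, with (3) replaced by $gv\le0$ a.e. This covers semi-active dampers with arbitrary switching rules.

Let $y\approx2.3494$ be the positive root of

$$\frac{y^3}{3}-y+\arctan y=\pi,\qquad\text{and put}\qquad \Lambda=\frac{9}{4(1+y^2)^3}\approx0.008119.\tag{4}$$

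The root is unique because the left side has derivative $y^4/(1+y^2)$. With the impedance $Z_1=\sqrt{\rho_1\alpha_1}$ and the round-trip time $h=2l_1\sqrt{\rho_1/\alpha_1}$, define

$$\lambda=\frac Th\sqrt{\frac{2KZ_1}{m}}.$$

Theorems 5, 6, and 10 show that, as $T\to\infty$,

$$
\mathcal E_K(T)\sim\frac{\Lambda}{\lambda^{4}},\qquad
\mathcal E_K^{\rm lin}(T)\sim\frac{1}{9\pi^2\lambda^{4}},\qquad
\mathcal E^{\rm dis}(T)\asymp T^{-2}.
$$

The controls giving the sharp constants depend on the horizon. The optimal orders are also attained by the single family of feedbacks

$$g(t)=-a\,t\,F(t)-b(1+at)(1+t)\,v(t),\qquad 0\le a\le1,\quad 0<b<\frac{\alpha_1}{2l_1}.\tag{5}$$

By Theorem 9, the rate is $t^{-4}$ for $a>0$ and $t^{-2}$ for $a=0$, and the overshoot tends to zero with $a$. The choice $b=\alpha_1/(2l_2)$ is allowed for every location of the mass.

Section II solves the system along characteristics. Section III proves the decay results, and Section IV evaluates the constants for the example of [1].

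## II. Well-Posedness

Let $H^1_L=\{f\in H^1(0,l_2):f(0)=0\}$. The initial state is

$$U_0=(w_0,w_1,v_0)\in\mathcal H=H^1_L\times L^2(0,l_2)\times\mathbb R.$$

The subspace $\mathcal D$ consists of the states such that $w_0$ is $H^2$ on each string and

$$w_1\in H^1_L,\qquad w_1(l_1)=v_0,\qquad \alpha_2w_0'(l_2)=-d_1w_1(l_2).$$

On $\mathcal D$, put

$$Q(U_0)=E(0)+\frac12\sum_{i=1}^2\int_{l_{i-1}}^{l_i}\Big[\alpha_i(w_1')^2+\frac{\alpha_i^2}{\rho_i}(w_0'')^2\Big]dx .$$

We use the notation

$$c_i=\sqrt{\frac{\alpha_i}{\rho_i}},\quad Z_i=\sqrt{\rho_i\alpha_i},\quad \tau=\frac{l_2-l_1}{c_2},\quad \tau_*=\min(h,\tau),\quad \gamma=\frac{Z_2-d_1}{Z_2+d_1},$$

and $u(t)=w^2_t(l_2,t)$. Note that $|\gamma|<1$. Positive constants $c,C$ may depend on the fixed parameters, but never on the data, on time, or on the gain $a$.

By d'Alembert's formula, finite-energy waves with $w^1(0,t)=0$ have the form

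$$
\begin{aligned}
w^1_t&=p(t+\tfrac h2-\tfrac x{c_1})-p(t+\tfrac h2+\tfrac x{c_1}),\\
c_1w^1_x&=-p(t+\tfrac h2-\tfrac x{c_1})-p(t+\tfrac h2+\tfrac x{c_1}),\\
w^2_t&=q(t+\tfrac{x-l_1}{c_2})+r(t-\tfrac{x-l_1}{c_2}),\\
c_2w^2_x&=q(t+\tfrac{x-l_1}{c_2})-r(t-\tfrac{x-l_1}{c_2}).
\end{aligned}
$$

Prescribing $U_0$ amounts to prescribing $v_0$ and the $L^2$ functions $p_0=p|_{(0,h)}$, $q|_{(0,\tau)}$, and $r|_{(-\tau,0)}$. System (1) becomes $mv'+F=g$, together with

$$
\begin{gathered}
p(t+h)=p(t)-v(t),\qquad r(t)=v(t)-q(t),\qquad q(t+\tau)=\gamma r(t-\tau),\\
F=(Z_1+Z_2)v-2Z_1p-2Z_2q.
\end{gathered}\tag{6}
$$

The string energies are

$$E_1(t)=Z_1\int_t^{t+h}p^2,\qquad E_2(t)=Z_2\int_t^{t+\tau}q^2+Z_2\int_{t-\tau}^tr^2.\tag{7}$$

Unmarked norms are $L^2$ norms. For $U_0\in\mathcal D$,

$$p_0\in H^1(0,h),\qquad p_0(0)-p_0(h)=v_0,\qquad Z_1\|p_0'\|^2\le Q(U_0).\tag{8}$$

Conversely, take $p_0\in H^1(0,h)$ with equal endpoint values, and let $v_0$ and the initial values of $q,r$ vanish. This defines an element of $\mathcal D$, which we call the *datum carried by $p_0$*. It satisfies

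$$E(0)=Z_1\|p_0\|^2,\qquad Q=Z_1\big(\|p_0\|^2+\|p_0'\|^2\big).$$

**Theorem 1.** *For $U_0\in\mathcal H$ and $g\in L^1_{\rm loc}$, system (1) has a unique finite-energy solution, and $v$ is locally absolutely continuous. Every locally absolutely continuous $v$ with $v(0)=v_0$ arises from such a force. The closed loop (5) is also uniquely solvable. If $U_0\in\mathcal D$, its solution has $p,q,r\in H^1_{\rm loc}$ and $v\in H^2_{\rm loc}$.*

*Proof.* On $(0,\tau_*)$, the functions $p,q$ are given by the data. Hence $mv'+F=g$ is a scalar linear differential equation for $v$, whether $g$ is prescribed or given by (5). Solve it, extend $p,q,r$ by (6), and repeat. If $v$ is prescribed instead, (6) determines $F$, and we set $g=mv'+F$.

For $U_0\in\mathcal D$, the compatibility conditions make $p,q,r$ continuous at $h,\tau,0$, respectively. Under (5), forcing in $H^1$ gives $v\in H^2$. Thus the same steps propagate the stated regularity. ∎

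Relations (6) determine the motion of the strings for any $v\in L^2_{\rm loc}$. For $0<\xi<h$, define

$$(S_Tv)(\xi)=\sum_{j\ge0,\ \xi+jh<T}v(\xi+jh).$$

This sum has at most $T/h+1$ terms.

**Lemma 2.** *For every such $v$,*

$$E_s'=Fv-d_1u^2,\qquad \int_t^{t+\tau_*}(p^2+q^2)\le CE_s(t),\tag{9}$$

$$E_1(T)=Z_1\|p_0-S_Tv\|^2.\tag{10}$$

*If $|v|\le V$ on $(0,T')$ and $v=0$ on $(T',T)$, then*

$$E_2(T)\le Ce^{-c(T-T')}\big(E_2(0)+V^2\big).\tag{11}$$

*Proof.* Both statements in (9) follow from (6) and (7). For (10), iterate the first relation in (6) until the argument of $p$ lies in $[T,T+h)$.

For $t\ge\tau$, we have $r(t)=v(t)-\gamma r(t-2\tau)$ and $E_2(t)\le Z_2\int_{t-2\tau}^tr^2$. Moreover, $\int_{-\tau}^{\tau}r^2$ and $\sup_{t\le\tau}E_2(t)$ are at most $C(E_2(0)+V^2)$. Summing the geometric series in $|\gamma|$ gives (11). ∎

## III. Optimal Decay Results

We first show that the exponential estimate of [1] has no counterpart for $E$ on $\mathcal H$.

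**Proposition 3.** *(i) Under (2), for every $T>0$, the ratio $\sup_{t\le T}v(t)^2/E(0)$ is unbounded on $\mathcal D\setminus\{0\}$.*

*(ii) Let $U_0\in\mathcal H$. If some force makes $E(t)$ decay exponentially, then $w_0'$ and $w_1$ are essentially bounded on $(0,l_1)$.*

*Proof.* (i) Put $T_0=\min(T,\tau_*)$, and take the datum carried by $p_0\in C_c^\infty(0,T_0)$. Under (2), $\eta'=-F-b_1v$ and $\eta(0)=0$. On $(0,T_0)$, we have $q=0$, so (6) gives

$$\big(m+b_0(Z_1+Z_2)\big)v=\eta+2b_0Z_1p_0 .$$

Thus $|\eta'|\le C(|\eta|+|p_0|)$, and Gronwall's inequality yields $|\eta|\le C\|p_0\|$. Therefore $\sup|v|\ge c\|p_0\|_\infty-C\|p_0\|$. Now concentrate $p_0$ while keeping $\|p_0\|=1$.

(ii) Exponential decay of $v$ bounds $\|S_Tv\|_\infty$ uniformly in $T$. By (10), $S_Tv\to p_0$ in $L^2$. Hence $p_0\in L^\infty$. ∎

### A. Arbitrary Forces

The constant (4) comes from the following inequality.

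**Lemma 4.** *For $\phi\in H^1(\mathbb R)$ and $\ell>0$,*

$$\ell^4\int_{\mathbb R}(|\phi|-\ell)_+^2\le\Lambda\,\|\phi'\|^2\|\phi\|^4,\tag{12}$$

*and the constant $\Lambda$ is optimal.*

*Proof.* By homogeneity, take $\ell=1$. Write

$$A=\int(|\phi|-1)_+^2,\qquad D=\|\phi'\|^2,\qquad N=\|\phi\|^2,\qquad J=\frac A{DN^2}.$$

The functional $J$ is invariant under dilation. Since $\|\phi\|_\infty^4\le DN$, we have $A\le\int\phi^6\le DN^2$. Thus $0<\sup J\le1$.

Take a maximizing sequence with $N=1$. By symmetric decreasing rearrangement, its members may be assumed nonnegative, even, and nonincreasing on $\mathbb R_+$. Along this sequence, $D$ is bounded because $J\le1/D$, and $D\ge1$ because $A>0$. The sets $\{\phi>1\}$ lie in $[-\frac12,\frac12]$.

A subsequence converges weakly in $H^1$ and locally uniformly. The quantity $A$ passes to the limit and stays positive, while $D$ and $N$ are lower semicontinuous. The limit $\phi$ is therefore a maximizer. It satisfies

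$$-\phi''+\kappa^2\phi=\nu(\phi-1)_+,\qquad \kappa^2=\frac{2D}N,\qquad \nu=\frac DA,\tag{13}$$

with $\kappa>0$. In particular, $\phi\in C^2$.

At the maximum point $0$, equation (13) gives

$$(\nu-\kappa^2)(\phi(0)-1)=\kappa^2-\phi''(0)>0.$$

After a dilation, we may thus assume $\nu-\kappa^2=1$. Write $\{\phi>1\}=(-\theta,\theta)$. Then

$$
\phi(x)=\begin{cases}1+\kappa^2+R\cos x,&|x|\le\theta,\\ e^{-\kappa(|x|-\theta)},&|x|\ge\theta.\end{cases}
$$

Matching values and derivatives gives $R\cos\theta=-\kappa^2$ and $R\sin\theta=\kappa$. Monotonicity forces $R>0$ and $\theta\le\pi$. With $y=1/\kappa$, it follows that $\theta=\pi-\arctan y$.

Direct integration gives

$$A=\theta(3\kappa^4+\kappa^2)+3\kappa^3,\qquad D=(1+\kappa^2)(\theta\kappa^2+\kappa).$$

The relation $D=\nu A=(1+\kappa^2)A$ now reduces to $\theta=y^3/3-y$. So $y$ is the root in (4). Consequently,

$$A=\frac y3,\qquad N=2Dy^2=\frac23y(1+y^2),\qquad J=\frac1{\nu N^2}=\Lambda .\qquad∎$$

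**Theorem 5.** *For each fixed $K\ge1$,*

$$\lim_{T\to\infty}T^4\mathcal E_K(T)=\Lambda\Big(\frac{mh^2}{2KZ_1}\Big)^2.$$

*Equivalently, $\lambda^4\mathcal E_K(T)\to\Lambda$.*

*Proof.* Put $V=\sqrt{2KE(0)/m}$, so that (3) reads $|v|\le V$. Also put $\lambda_+=(1+h/T)\lambda$.

*Lower bound.* Fix a nonzero $\phi\in C_c^\infty(\mathbb R)$, with $A,D,N,J$ as in Lemma 4. Take the datum carried by

$$p_0(\xi)=\phi\Big(\frac{\xi-h/2}\delta\Big),\qquad \delta=\frac1{\lambda_+^2N}.$$

For large $T$, this function is supported in $(0,h)$. We have $E(0)=Z_1\delta N$, and hence $(T/h+1)V=1$. Every force satisfying (3) therefore has $|S_Tv|\le1$. By (10),

$$\frac{E(T)}{Q(U_0)}\ge\frac{\delta A}{\delta N+D/\delta}=(J+o(1))\lambda^{-4}.\tag{14}$$

By density, $J$ can be taken arbitrarily close to $\Lambda$.

*Upper bound.* Let $0\ne U_0\in\mathcal D$ be arbitrary. Then

$$|v_0|\le V,\qquad \|p_0\|\le\sqrt{\frac{E(0)}{Z_1}}=\frac{TV}{h\lambda}.\tag{15}$$

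Let $k=\lfloor(T-\sqrt T)/h\rfloor-2$. For $0<\xi<h$ and $0\le j<k$, define

$$v^*(\xi+jh)=\operatorname{sgn}p_0(\xi)\,\min\{|p_0(\xi)|/k,\,V\},$$

and set $v^*=0$ after time $kh$. By (10) and (11), this velocity gives

$$E_s(T)\le Z_1\int_0^h(|p_0|-kV)_+^2+Ce^{-c\sqrt T}E(0).\tag{16}$$

Approximate $v^*$ in $L^2(0,T)$ by Lipschitz functions $v$ with $|v|\le V$, $v(0)=v_0$, and $v(T)=0$. Each is produced by a force, by Theorem 1. Since $E_s(T)$ depends continuously on $v\in L^2$, the right side of (16) bounds the infimum of $E(T)$.

It remains to estimate the integral. Put

$$f(\xi)=p_0(\xi)-v_0(1-\xi/h).\tag{17}$$

By (8), $f(0)=f(h)$, and $f'$ equals $p_0'$ minus its mean. Thus $f$ extends to an $h$-periodic $H^1_{\rm loc}$ function. Over one period,

$$\|f'\|\le\|p_0'\|,\qquad |f-p_0|\le V.$$

By (15), there is a point $\xi_0$ with $|p_0(\xi_0)|\le C_0V$, where $C_0=\sqrt{m/(2KZ_1h)}$. Define $\phi=(|f|-(C_0+1)V)_+$ on $[\xi_0,\xi_0+h]$, and $\phi=0$ elsewhere. Then $\phi\in H^1(\mathbb R)$ and $\|\phi'\|\le\|p_0'\|$. On this interval, with the argument of $p_0$ taken modulo $h$,

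$$\phi\le|p_0|\le\phi+(C_0+2)V.$$

Apply (12) with $\ell=(k-C_0-2)V$, and use (8) and (15):

$$Z_1\int_0^h(|p_0|-kV)_+^2\le\frac{\Lambda}{\lambda^4}\Big(\frac{T}{h(k-C_0-2)}\Big)^4Q(U_0).$$

The factor in parentheses is independent of $U_0$ and tends to $1$. Together with (16), this proves the theorem. ∎

*Remark 1.* For one fixed $\phi$ with $A>0$, estimate (14) is uniform in $K\ge1$. Hence $\mathcal E_K(T)\ge cK^{-2}T^{-4}$ for $T\ge T_0$, with $c$ and $T_0$ independent of $K$. A guarantee $E(T)\le e^{-\beta T}Q(U_0)$ for all data thus requires an overshoot of at least $cT^{-2}e^{\beta T/2}$.

### B. Linear Laws

A linear law must treat all superpositions of modes at once. This leads to a different extremal problem, whose optimal weights are those of Pinsker's minimax filter [10].

**Theorem 6.** *For each fixed $K\ge1$,*

$$\lim_{T\to\infty}\lambda^4\mathcal E^{\rm lin}_K(T)=\frac1{9\pi^2}.$$

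*Proof.* Let $(e_n)_{n\in\mathbb Z}$ be the real orthonormal trigonometric basis of $L^2(0,h)$, with frequencies $\omega_n=2\pi|n|/h$. We take cosines for $n>0$ and sines for $n<0$. Comparison with an integral gives

$$\sum_n\Big(1-\frac{\omega_n}\Omega\Big)_+^2=\frac{h\Omega}{3\pi}+O(1),\qquad \Omega>0.\tag{18}$$

The same formula holds with $\sqrt{1+\omega_n^2}$ in place of $\omega_n$.

*Lower bound.* Suppose that a linear law satisfies (3) and $E(T)\le\Omega^{-2}Q(U_0)$ for all data. Let $v^{(n)}$ be the velocity generated by the datum carried by $e_n$. Applying (3) to finite linear combinations gives

$$\sum_nv^{(n)}(t)^2\le\frac{2KZ_1}m,\qquad 0\le t\le T.$$

Minkowski's inequality in $\ell^2$, followed by integration over $(0,h)$, yields

$$\sum_n\|S_Tv^{(n)}\|^2\le h\lambda_+^2.$$

On the other hand, (10) gives

$$\|S_Tv^{(n)}\|\ge1-\frac{\sqrt{1+\omega_n^2}}{\Omega}.$$

By (18), $\Omega\le3\pi\lambda_+^2+C$, which is the required bound.

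*Upper bound.* Fix $0<\epsilon<1$, and let $\Omega=3\pi(1-\epsilon)^2\lambda^2$. Define $\Pi e_n=(1-\omega_n/\Omega)_+e_n$. The kernel of $\Pi$ is a periodized Fejér kernel, so $\Pi$ is a contraction on $L^\infty$.

Take $V$, $k$, and $f$ as in Theorem 5. The Cauchy–Schwarz inequality, (15), and (18) give, for large $T$,

$$\|\Pi f\|_\infty\le\Big(\frac\Omega{3\pi}+C\Big)^{1/2}\|p_0\|+V\le(1-\epsilon+o(1))\frac{TV}h\le kV.$$

Let $\chi$ be the continuous function that vanishes outside $[h,(k+2)h]$, equals $1$ on $[2h,(k+1)h]$, and is affine on the two remaining intervals. Then $S_T\chi=k$. Prescribe

$$v(t)=v_0(1-t/h)_++\frac{\chi(t)}k(\Pi f)(t).$$

This velocity is Lipschitz, depends linearly on $U_0$, and satisfies (3). Moreover, $p_0-S_Tv=f-\Pi f$, and $\|f-\Pi f\|\le\|f'\|/\Omega$. Equations (8), (10), and (11) give

$$E(T)\le\big(\Omega^{-2}+Ce^{-c\sqrt T}\big)Q(U_0).$$

Let $T\to\infty$, and then let $\epsilon\to0$. ∎

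### C. A Feedback of Optimal Order

Under (5), the equation of the mass is

$$\mu v'+Bv=-F,\qquad \mu(t)=\frac m{1+at},\qquad B(t)=b(1+t).\tag{19}$$

Force feedback thus lowers the apparent inertia, as in impedance control [11]. For $a>0$, our gains keep the product $\mu B$ bounded above and below. The lower bound will control the true kinetic energy. The proof combines a multiplier with the energy of the differentiated solution, a standard approach to hybrid systems; see [12].

**Lemma 7.** *Under (5), the functional $\hat E=E_s+\frac\mu2v^2$ satisfies*

$$\hat E(0)=E(0),\qquad \hat E'\le-Bv^2-d_1u^2.\tag{20}$$

*If $U_0\in\mathcal D$ and $t_1\ge0$ is fixed with $B(t_1)\ge m$, then*

$$\int_{t_1}^\infty B(v')^2\,dt\le CQ(U_0).\tag{21}$$

*Proof.* Estimate (20) follows from (9), (19), and $\mu'\le0$.

Differentiating (19) gives $\mu v''+(B+\mu')v'+bv=-F'$. Let $E_s^{(1)}$ be the string energy (7) formed from $p',q',r'$, and set

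$$H=E_s^{(1)}+\frac\mu2(v')^2+\frac b2v^2.$$

Applying (9) to the differentiated relations (6), we obtain

$$H'=-\Big(B+\frac{\mu'}2\Big)(v')^2-d_1(u')^2.$$

Since $0\le-\mu'\le\mu\le m$, we have $H'\le H$ for all times and $H'\le-\frac B2(v')^2$ for $t\ge t_1$. Finally, $mv'(0)=-F(0)-bv_0$, so the trace inequality gives $H(0)\le CQ(U_0)$. This proves (21). ∎

The condition on $b$ in (5) allows us to fix $\sigma$ with $4b<\sigma<2\alpha_1/l_1$. For $M>0$, define

$$
\begin{aligned}
P(t)&=Z_1\int_0^h\xi\,p(t+\xi)^2d\xi+\int_0^\tau\big[(M+Z_2\xi)\,q(t+\xi)^2+Z_2(\tau-\xi)\,r(t-\xi)^2\big]d\xi,\\
L(t)&=\hat E(t)+\frac{\sigma}{B(t)}P(t).
\end{aligned}
$$

Since $0\le P\le CE_s$,

$$\hat E\le L\le(1+C/B)\hat E.\tag{22}$$

**Lemma 8.** *There are $M$ and $t_1$, independent of $a\in[0,1]$, such that $B(t_1)\ge m$ and*

$$L'\le-\frac4{1+t}L+C\frac{\mu^2}B(v')^2\qquad\text{for a.e. }t\ge t_1.$$

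*Proof.* Differentiation gives

$$P'=-E_s+Z_1h\,p(t+h)^2+(M+Z_2\tau)q(t+\tau)^2-Mq(t)^2+Z_2\tau\,r(t)^2.$$

By (6) and (19), we have $r=v-q$ and

$$2Z_1p(t+h)=Bv+\mu v'+(Z_2-Z_1)v-2Z_2q,\qquad q(t+\tau)=\frac{Z_2-d_1}{2Z_2}\,u.$$

Now $\sigma h/(4Z_1)=\sigma l_1/(2\alpha_1)<1$. Young's inequality therefore provides $\epsilon>0$ such that

$$\sigma Z_1h\,p(t+h)^2\le(1-\epsilon)B^2v^2+C\big(\mu^2(v')^2+v^2+q^2\big).$$

Choose $M$ large enough to absorb all terms in $q(t)^2$. Then

$$\sigma P'\le-\sigma E_s+(1-\epsilon)B^2v^2+C\big(\mu^2(v')^2+v^2+u^2\big).$$

Using (20) and $(1/B)'P\le0$, we find

$$L'\le-\frac\sigma BE_s-\Big(\epsilon B-\frac CB\Big)v^2-\Big(d_1-\frac CB\Big)u^2+C\frac{\mu^2}B(v')^2.$$

For large $t$, the first three terms sum to at most $-\sigma\hat E/B$. By (22) and $\sigma>4b$, this is at most $-4L/(1+t)$ once $t$ is large enough. All thresholds are independent of $a$. ∎

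**Theorem 9.** *Let $0\le a\le1$ and $0<b<\alpha_1/(2l_1)$. Under the feedback (5), for all $t\ge0$,*

$$E(t)\le(1+C\sqrt a)\,E(0),\qquad U_0\in\mathcal H,\tag{23}$$

$$E(t)\le\frac{C\,Q(U_0)}{(1+t)^2(1+at)^2},\qquad U_0\in\mathcal D.\tag{24}$$

*The constant $C$ is independent of $a$. Moreover, $E(t)\to0$ for every $U_0\in\mathcal H$.*

*Proof.* Put $W=(1+t)^2(1+at)^2$. Then

$$\frac{W'}W\le\frac4{1+t},\qquad \frac{W\mu^2}B=\frac{m^2}{b^2}B.$$

Lemma 8 gives $(WL)'\le CB(v')^2$ for $t\ge t_1$. Integrate this using (21) and (22), and use (20) on $[0,t_1]$. We obtain

$$E_s(t)\le E(0)\quad\text{on }\mathcal H,\qquad E_s(t)\le\frac{CQ(U_0)}{W(t)}\quad\text{on }\mathcal D.\tag{25}$$

Next we estimate the true kinetic energy. With $\psi=2Z_1p+2Z_2q$, equation (19) reads

$$\mu v'+(B+Z_1+Z_2)v=\psi.$$

Hence

$$(v^2)'\le-\frac B\mu v^2+\frac{\psi^2}{\mu B}\le-\frac bmv^2+\frac1{mb}\Big(a+\frac1{1+t}\Big)\psi^2,$$

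and so

$$v(t)^2\le e^{-bt/m}v_0^2+C\int_0^te^{-b(t-s)/m}\Big(a+\frac1{1+s}\Big)\psi(s)^2ds.$$

For $s\le t$, we have $(1+t)/(1+s)\le1+t-s$ and $W(t)/W(s)\le(1+t-s)^4$. Split the integral into intervals of length $\tau_*$, and apply (9) and (25). This gives

$$v(t)^2\le C\Big(a+\frac1{1+t}\Big)E(0)\quad\text{on }\mathcal H,\qquad v(t)^2\le\frac{CQ(U_0)}{W(t)}\quad\text{on }\mathcal D.\tag{26}$$

Estimate (24) follows.

By (20), $E(t)\le(1+at)\hat E(t)\le(1+at)E(0)$. This proves (23) when $a=0$ or $t\le a^{-1/2}$. For $t>a^{-1/2}$, use the first estimates in (25) and (26). The final assertion follows from (23), (24), and the density of $\mathcal D$ in $\mathcal H$. ∎

For any $K>1$, a sufficiently small $a>0$ therefore gives a feedback that satisfies (3) on every horizon and attains the order of Theorem 5. The last theorem shows that a force which always opposes the motion cannot do this.

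**Theorem 10.** *For $T\ge1$,*

$$cT^{-2}\le\mathcal E^{\rm dis}(T)\le CT^{-2}.$$

*Proof.* The upper bound is (24) with $a=0$, for which $g=-b(1+t)v$.

For the lower bound, take the datum carried by $e_n=\sqrt{2/h}\cos(\omega_n\xi)$, with $n\ge1$. Let $g$ be any force with $gv\le0$. Then $E'=gv-d_1u^2\le0$, so $E(t)\le Z_1$. By (6) and (9),

$$\int_0^T|F|\,dt\le CT.$$

Almost everywhere, $m|v|'=\operatorname{sgn}(v)(g-F)\le|F|$, and $|v'|=\big||v|'\big|$. Since $v(0)=0$,

$$|v(T)|+\int_0^T|v'|\,dt=2\int_0^T(|v|')_+\,dt\le CT.$$

Extending $e_n$ periodically and integrating by parts, we get

$$|\langle S_Tv,e_n\rangle|=\Big|\int_0^Tve_n\,dt\Big|\le\frac{C_1T}{\omega_n},$$

where $C_1$ is independent of $n$ and $g$. Choose the least $n$ with $\omega_n\ge2C_1T$. Then (10) gives $E(T)\ge Z_1/4$, whereas $Q(U_0)=Z_1(1+\omega_n^2)\le CT^2$. ∎

*Remark 2.* The lower bound in Theorem 5 uses only (3) and (10). It remains valid if the damper at $l_2$ is replaced by an arbitrary second control.

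## IV. A Numerical Illustration

We evaluate the formulas for the example of [1], in which $\rho_1=\sqrt7$, $\alpha_1=\sqrt3$, $m=0.6$, $l_1=1$, and $l_2=2$. No simulation is involved. Here $\lambda^2\approx1.168\,KT^2$, and (5) applies for $0<b<\sqrt3/2$.

| Forces allowed at the mass | Optimal worst-case $E(T)/Q(U_0)$ for large $T$ |
|---|---|
| All forces with $gv\le0$ | of order $T^{-2}$ |
| Linear laws satisfying (3) | $\approx8.25\times10^{-3}\,K^{-2}T^{-4}$ |
| All forces satisfying (3) | $\approx5.95\times10^{-3}\,K^{-2}T^{-4}$ |

The asymptotically worst data in Theorem 5 depend on $T$. They are pulses with the profile found in Lemma 4: a cosine cap joined to exponential tails. The cap has spatial width about $0.386\,c_1\lambda^{-2}$. For $K=1$ and the horizon $T=20$ used in [1], this is about $6.7\times10^{-4}$, while the mesh size there is $1/31$. Such pulses lie well below the resolution of those simulations.

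## V. Conclusions & Future Work

The exponential decay produced by higher-order feedback comes with unbounded amplification of the kinetic energy of the mass. When this amplification is bounded, the best uniform decay of the mechanical energy on $\mathcal D$ has order $t^{-4}$. We have found the sharp asymptotic constants for arbitrary forces and for linear laws. The local feedback (5) attains the optimal order, while purely dissipative forces are limited to $t^{-2}$.

We have not determined a sharp constant in Theorem 10. Nor have we found the best constant attainable by one law on all horizons simultaneously. Variable coefficients raise a further question: dispersion may spread the extremal pulses and widen the gap between linear and nonlinear control.
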